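# Sharp Approximation Factors for Minimax Regression Quantiles

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

**Abstract**

The minimax regression quantile of Bache (2010) is studied without assuming that the model is correct. Let $\alpha=\min(\tau,1-\tau)$ and $R=1+1/\alpha$. In every sample, and in every population with finite first moments, the check loss of a minimax solution is at most $R+2/(1+\alpha)$ times the smallest loss in the model. This factor, $13/3$ at the median, is sharp even for smooth one-parameter models. It is also the sharp factor for population excess loss if the error density is a non-increasing function of the check loss. A modified criterion lowers the check-loss factor to $R$, and no rule that selects from the model by the same midpoint comparisons does better. For excess loss under the same error condition, randomisation attains $R$ on finite models, while no deterministic rule based on the deviance goes below $R+2/(1+2\alpha)$. Finally, among deviances taking a given number of values, we find one that minimises the check-loss factor of the randomised minimax rule on finite models.

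*Keywords:* Quantile regression, minimax deviance, misspecification, oracle inequalities, lower bounds

*JEL Classifications:* C13, C14, C21

## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) keep a clear meaning when the model is wrong, since they pick out the member with the smallest check loss; see Angrist et al. (2006). Building on Li (1996), Bache (2010) proposed an alternative. Two fits are compared by recording on which side of their midpoint each response falls, and the comparisons are averaged into a 'deviance'. The estimator is the fit whose worst deviance is smallest.

Bache's arguments use that the model contains the true conditional quantile, although he notes that it will usually be an approximation. This paper asks what can be guaranteed in that case, and how far the guarantee can be improved.

Say that a rule has *factor* $c$ if the member of the model that it selects always has loss at most $c$ times the infimum over the model, in expectation if the rule randomises. For the quantile index $\tau\in(0,1)$, put

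$$\alpha=\min(\tau,1-\tau),\qquad R=1+\frac1\alpha,\qquad C=R+\frac{2}{1+\alpha}.$$

The results are summarised below. Those on excess loss are population statements under condition (U) of Section 2, which at the median means symmetric unimodal errors. Randomised rules are considered on finite models.

| Rule | Loss | Best factor | Median |
|---|---|---|---|
| Minimax (Theorems 1, 2) | check, excess | $C$ | $13/3$ |
| Best rule using midpoint comparisons (Theorem 3) | check; excess if randomised | $R$ | $3$ |
| Any deterministic rule using the deviance (Theorem 4) | excess | $\geqslant R+2/(1+2\alpha)$ | $\geqslant4$ |
| Randomised minimax, best $(m+1)$-valued deviance (Theorem 5) | check | $1+c_m$, see (7) | $1+2/m$ |

I know of no earlier bound of this kind for the estimator, but two literatures are close. In statistics, the factor 3 is familiar from minimum-distance density estimation (Yatracos, 1985), and the criterion in Theorem 3(i) borrows the form of Birgé's (2006) T-estimators. Baraud (2021) bounds the risk of minimax estimators built from antisymmetric tests. A pairwise argument of that kind gives $R+2$ here, or 5 at the median. The exact constant comes from an inequality for three fits.

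In social choice, the estimator is a weighted form of the minimax voting rule (Kramer, 1977), and our factors are relatives of metric distortion (Anshelevich et al., 2018). There, the randomised minimax rule has distortion 3 (Charikar et al., 2024), which deterministic rules based on pairwise vote shares cannot attain (Charikar et al., 2025). Threshold information on the strength of preferences lowers distortion (Abramowitz et al., 2019). Theorems 3(ii), 4 and 5 parallel these findings, but concern a different problem: the votes are weighted by an observation-specific distance between fits, and the losses are in general not metrics.

## 2. Some Notation

Let $(y,x)$ have law $\pi$, and let $\mu^\theta=\mu(x,\theta)$, $\theta\in\Theta$, be any model. We assume throughout that $y$ and each $\mu^\theta$ are integrable. Write $u^\theta=y-\mu^\theta$ and

$$\rho(u)=u(\tau-1\{u\leqslant0\}),\qquad d(u,v)=(u-v)(\tau-1\{u+v\leqslant0\}).$$

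The check loss, Bache's deviance and his criterion are

$$L(\theta)=\mathbb E\rho(u^\theta),\qquad D(\theta,\vartheta)=\mathbb E\,d(u^\theta,u^\vartheta),\qquad V(\theta)=\sup_{\vartheta\in\Theta}D(\theta,\vartheta).$$

The function $D$ is antisymmetric, and $D(\theta,\vartheta)>0$ counts against $\theta$. A *minimax solution* is a minimiser of $V$. Taking $\pi$ to be an empirical law gives $L_n$, $D_n$, $V_n$ and the estimator $\widehat\theta_n$.

Checking signs shows that

$$d(u,v)=\rho(u)-\rho(v)+|v|\,1\{uv<0\}\qquad\text{if }|u|>|v|.\tag{1}$$

A *tie* is a pair $u=-v\neq0$. Except at ties, $\rho$ and $d$ are unchanged if we reverse the signs of all residuals and replace $\tau$ by $1-\tau$. When constructing residuals without ties, we may therefore take $\tau=\alpha$.

Let $q(x)$ be a conditional $\tau$-quantile of $y$, and let $\varepsilon=y-q(x)$. The *excess loss* is $\mathcal E(\theta)=L(\theta)-\mathbb E\rho(\varepsilon)$. Upper bounds for it use the following condition.

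**(U)** Given $x$, either $\varepsilon=0$, or $\varepsilon$ has a density $t\mapsto f_x(\rho(t))$ with $f_x$ non-increasing.

This allows arbitrary heteroskedasticity and includes the asymmetric Laplace law. At the median it includes all symmetric unimodal densities.

## 3. The Minimax Criterion under Misspecification

Both losses can be treated at once. Call a non-decreasing function $\phi:\mathbb R\to\mathbb R$ *admissible* if

- it is non-negative and concave on $(0,\infty)$;
- it is non-positive and convex on $(-\infty,0)$;
- $|\phi(-t)|\leqslant(R-2)|\phi(t)|$ for all $t\ne0$.

For such a function, define

$$\Phi(u)=\int_0^u\phi(t)\,\mathrm dt,\qquad d_\phi(u,v)=(u-v)\,\phi\Big(\frac{u+v}2\Big),\qquad \Pi(u,v)=\Phi(v)+d_\phi(u,v).$$

Since $R-2=(1-\alpha)/\alpha$, the function $\phi(t)=\tau-1\{t\leqslant0\}$ is admissible. It gives $\Phi=\rho$ and $d_\phi=d$.

**Lemma 1. Two fits:** For admissible $\phi$ and all $u,v\in\mathbb R$,

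(a) $d_\phi(u,v)\leqslant2\Phi(u)$;

(b) if $uv\geqslant0$, then $\Pi(u,v)\leqslant\Phi(u)+[\Phi(u)-\Phi(v)]_+\leqslant2\Phi(u)$;

(c) $\Pi(u,v)\leqslant R\,\Phi(u)$.

*Proof:* The function $\Phi$ is convex and non-negative, and $\phi(t)$ is a subgradient at $t$. With $t=(u+v)/2$,

$$d_\phi(u,v)=2(u-t)\phi(t)\leqslant2\Phi(u)-2\Phi(t),\tag{2}$$

which gives (a). Admissibility is preserved by the reflection $\phi(t)\mapsto-\phi(-t)$, so we may reverse the signs of $u$ and $v$ together.

For (b), take $u,v\geqslant0$. If $v\leqslant u$, use $\Phi(t)\geqslant\Phi(v)$ in (2). If $v>u$, concavity and Jensen's inequality give $\Phi(v)-\Phi(u)\leqslant(v-u)\phi(t)$, so $\Pi(u,v)\leqslant\Phi(u)$.

For (c), it remains to consider $u=-s<0<v$. Admissibility gives $\Phi(s)\leqslant(R-2)\Phi(u)$. If $v\leqslant s$, combine this with (a). If $v>s$, use Jensen's inequality and the fact that $\phi(t)/t$ is non-increasing on $(0,\infty)$:

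$$\Phi(v)-\Phi(s)\leqslant(v-s)\,\phi\Big(\frac{v+s}2\Big)\leqslant(v+s)\,\phi\Big(\frac{v-s}2\Big)=-d_\phi(u,v).$$

Thus $\Pi(u,v)\leqslant\Phi(s)\leqslant R\,\Phi(u)$. □

By (1), the deviance departs from the difference of losses only for residuals of opposite sign. Three residuals cannot be pairwise opposite, and the next lemma exploits this.

**Lemma 2. Three fits:** For admissible $\phi$ and all $u,v,w\in\mathbb R$,

$$(R-1)\Pi(u,w)+\Pi(v,w)+R\,d_\phi(u,v)\leqslant RC\,\Phi(u).\tag{3}$$

*Proof:* Note that $RC=R^2+2R-2$ and $R\geqslant3$. Let $S$ be the left-hand side. Applying (c) to $\Pi(v,w)$ gives

$$S\leqslant(R-1)\Pi(u,w)+R\,\Pi(u,v).$$

By (b) and (c), this is at most $(R^2+R)\Phi(u)$ if $uv\geqslant0$, and at most $(R^2+2R-2)\Phi(u)$ if $uw\geqslant0$.

In the remaining case, $vw>0$. If $\Phi(w)\geqslant\Phi(v)$, then (b) gives $\Pi(v,w)\leqslant\Phi(v)$. By (a) and (c),

$$S\leqslant(R-1)\Pi(u,w)+\Pi(u,v)+(R-1)d_\phi(u,v)\leqslant(R^2+2R-2)\Phi(u).$$

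If $\Phi(w)<\Phi(v)$, then (b) gives $\Pi(v,w)\leqslant2\Phi(v)-\Phi(w)$, and (a) gives $\Pi(u,w)\leqslant\Phi(w)+2\Phi(u)$. Hence

$$\begin{aligned}S&\leqslant2(R-1)\Phi(u)+(R-2)\Phi(w)+2\Phi(v)+R\,d_\phi(u,v)\\&\leqslant2(R-1)\Phi(u)+R\,\Pi(u,v),\end{aligned}$$

and (c) completes the proof. □

**Theorem 1. The factor of the minimax rule:** For all $\widehat\theta,\theta\in\Theta$,

$$L(\widehat\theta)\leqslant C\,L(\theta)+V(\widehat\theta)-V(\theta).\tag{4}$$

Under (U), the same holds with $\mathcal E$ in place of $L$. In particular, every minimax estimator satisfies $L_n(\widehat\theta_n)\leqslant C\inf L_n$ and, under (U),

$$\mathcal E(\widehat\theta_n)\leqslant C\inf_\Theta\mathcal E+2\sup_{\Theta\times\Theta}|D_n-D|.$$

*Proof:* By (a), $0\leqslant V\leqslant2L<\infty$. Apply (3) with $\Phi=\rho$ and $(u,v,w)=(u^\theta,u^\vartheta,u^{\widehat\theta})$. By antisymmetry, both $\Pi$-terms have expectation at least $L(\widehat\theta)-V(\widehat\theta)$. Therefore

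$$L(\widehat\theta)-V(\widehat\theta)+D(\theta,\vartheta)\leqslant C\,L(\theta),$$

and the supremum over $\vartheta$ gives (4).

For the excess loss, put $\phi_x(t)=\tau-P(\varepsilon\leqslant-t\mid x)$. Then

$$\mathbb E[\rho(u+\varepsilon)-\rho(\varepsilon)\mid x]=\Phi_x(u),\qquad\mathbb E[d(u+\varepsilon,v+\varepsilon)\mid x]=d_{\phi_x}(u,v).\tag{5}$$

The same argument thus applies to the residuals $q-\mu^\theta$, provided $\phi_x$ is admissible. The case $\varepsilon=0$ has been covered. Otherwise, with $\Lambda(t)=\int_0^tf_x$, we have for $t>0$

$$\phi_x(t)=\frac{\Lambda((1-\tau)t)}{1-\tau},\qquad-\phi_x(-t)=\frac{\Lambda(\tau t)}{\tau}.$$

Both are concave in $t$. Since $\Lambda$ is non-decreasing and $\Lambda(t)/t$ is non-increasing, each is at most $(1-\alpha)/\alpha$ times the other. So $\phi_x$ is admissible.

The last assertion follows from $|V_n-V|\leqslant\sup|D_n-D|$. □

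Some condition on the errors is needed for the excess loss. Let $q=0$, and let $\varepsilon$ have a small density $\eta$ on $[-1,0]$, mass $1-\tau$ on $(0,1/4]$, and its remaining mass below $-1$. Between the constant fits $-1$ and $1/2$, the minimax rule selects $1/2$. Its excess loss is at least $(1-\tau)/4$, against $\eta/2$ for the other fit.

The problem is also one of non-convex models. Suppose the set of fits is convex, and let $\ell(t)$ be the loss at fraction $t$ of a segment starting at $\mu^\theta$. The deviance of $\theta$ against the fit at $2t$ is $-2t$ times a subgradient of $\ell$ at $t$. Hence $V(\theta)=0$ exactly when $\theta$ minimises $L$. This is the argument of Minty (1962), and it shows that in the linear model the minimax estimators are the usual regression quantiles.

## 4. Example: A one-parameter model

We describe examples by tables of residuals. Rows are candidates, and columns are equally likely design points, at which $y=0$ and the fit is minus the entry. We sum over columns instead of averaging, which does not affect any ratio.

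In both tables below, the non-zero entries of each column have the same absolute value. To remove ties, multiply row $j$ by $1-j\gamma$ for a small $\gamma>0$. By (1), for $i<j$,

$$D(i,j)=L(i)-L(j)+e_{ij}+O(\gamma),\tag{6}$$

where $e_{ij}$ is the sum of these absolute values over the columns in which rows $i$ and $j$ have opposite signs.

**Theorem 2. Sharpness:** Let $\tau\in(0,1)$ and $c<C$.

(i) There are four observations and four candidates for which $\widehat\theta_n$ is unique and $L_n(\widehat\theta_n)>c\min L_n$.

(ii) Let $\xi$ be any integrable, continuously distributed variable with $P(\xi\leqslant0)=\tau$. There are a five-point design, a model polynomial in $\theta\in[0,5]$, and $\sigma>0$ with the following property. If $y=\sigma\xi$ is independent of $x$, every minimax solution $\widehat\theta$ satisfies

$$L(\widehat\theta)>c\inf L\qquad\text{and}\qquad\mathcal E(\widehat\theta)>c\inf\mathcal E.$$

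Under iid sampling, almost surely, the same holds for $\widehat\theta_n$ for all large $n$.

*Proof:* (i) Take $\tau=\alpha$, let $p=2\alpha/(1+\alpha)$, and let $\delta>0$ be small. The losses in the following table are computed using $\alpha p=2\alpha-p$.

| Candidate | $x_1$ | $x_2$ | $x_3$ | $x_4$ | Loss |
|---|---|---|---|---|---|
| 1 | $1$ | $0$ | $0$ | $0$ | $\alpha$ |
| 2 | $-1$ | $p$ | $0$ | $0$ | $1+\alpha-p$ |
| 3 | $1$ | $-p$ | $p$ | $0$ | $\alpha+p$ |
| 4 | $-1$ | $-p$ | $-p$ | $3p-\delta$ | $1+\alpha+p-\alpha\delta$ |

Here $e_{12}=e_{14}=1$, $e_{23}=e_{34}=1+p$ and $e_{24}=p$. Up to $O(\gamma)$, equation (6) gives

$$D(1,2)=p,\qquad D(2,3)=2-p,\qquad D(3,4)=p+\alpha\delta,\qquad D(4,1)=D(4,2)=p-\alpha\delta.$$

To the same accuracy, $V(4)=p-\alpha\delta$ and $V(1),V(2),V(3)\geqslant p$. For $\gamma$ small relative to $\delta$, candidate 4 is the unique minimax solution. As both tend to zero, $L(4)/L(1)\to(1+\alpha+p)/\alpha=C$.

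(ii) Fix a table from (i), without ties, with $L(4)>cL(1)$. Denote its criterion values by $V_j$, and choose $\eta>0$ with $V_4+3\eta\leqslant\min(V_1,V_2,V_3)$. For $i\leqslant4$, let $g_i$ be a polynomial that interpolates column $i$ at $\theta=1,2,3,4$. Set

$$g_5(\theta)=M\prod_{j=1}^4(\theta-j)^2,\qquad\mu(x_i,\theta)=-g_i(\theta),\quad i=1,\dots,5.$$

Let $D^\circ$ be the contribution of the first four points to $D$. It is bounded in absolute value by some $B\geqslant\eta$ that does not depend on $\sigma$ or $M$. As there are no ties, $D^\circ(\theta,\vartheta)$ tends to the table's value of $D(i,j)$ when $(\theta,\vartheta,\sigma)\to(i,j,0)$. Choose neighbourhoods $U_j$ of the points $j$, and $\sigma>0$, so small that the error is at most $\eta$ on each $U_i\times U_j$.

Each point contributes $\rho(g_i(\theta))+O(\sigma)$ to both $L$ and $\mathcal E$, uniformly in $\theta$ and $M$. Since $g_5(1)=0$, we may also arrange that $L>cL(1)$ and $\mathcal E>c\,\mathcal E(1)$ throughout $U_4$, whatever $M>0$ is.

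For $j=1,\dots,4$, the fifth point contributes

$$b(\theta)=g_5(\theta)\big[\tau-P(\sigma\xi\leqslant-g_5(\theta)/2)\big]\geqslant0$$

to $D(\theta,j)$, and $-b(\theta)$ to $D(j,\theta)$. Take $M$ so large that $b\geqslant3B$ outside $\bigcup_jU_j$. Then

- $V(4)\leqslant\min(B,V_4+\eta)$;
- $V\geqslant V_4+2\eta$ on $U_1\cup U_2\cup U_3$;
- $V\geqslant2B$ outside $\bigcup_jU_j$.

Thus $V\geqslant V(4)+\eta$ outside $U_4$. The function $V$ is continuous, so minimisers exist, and they all lie in $U_4$.

Finally, the Glivenko–Cantelli theorem at the five design points gives $\sup|D_n-D|\to0$ almost surely. Hence $\widehat\theta_n\in U_4$ for all large $n$. □

In particular, $13/3$ is sharp for median regression with homoskedastic Gaussian errors.

## 5. Better use of the midpoint comparisons

Part of the factor is due to the decision rule, and part to the information that the comparisons discard. To separate the two, let a *comparison rule* be one that may use the covariates and the model freely, but sees the responses only through the indicators $1\{y\leqslant(\mu^\theta+\mu^\vartheta)/2\}$.

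We consider two such rules. The first minimises

$$W(\theta)=\sup\big\{\mathbb E[d(u^\theta,u^\vartheta)]_+:\ D(\theta,\vartheta)>0\big\},\qquad\sup\emptyset=0,$$

where the positive part is taken inside the expectation. Note that $W(\theta)=0$ exactly when $V(\theta)=0$. The rule therefore agrees with the minimax rule whenever $V$ has a zero, as it does in a correctly specified population.

The second is the *randomised minimax rule*, the maximal lottery of Fishburn (1984). For finite $\Theta$, the minimax theorem and antisymmetry provide a probability vector $\lambda$ with $\sum_\vartheta\lambda(\vartheta)D(\vartheta,\theta)\leqslant0$ for every $\theta$. The rule draws its choice from $\lambda$.

**Theorem 3. The optimal factor of comparison rules:**

(i) For all $\widehat\theta,\theta\in\Theta$, we have $L(\widehat\theta)\leqslant R\,L(\theta)+[W(\widehat\theta)-W(\theta)]_+$. Thus minimising $W$ has factor $R$ for $L$.

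(ii) On finite models, the randomised minimax rule has factor $R$ for $L$ and, under (U), for $\mathcal E$.

(iii) No comparison rule, randomised or not, has a factor below $R$ for either loss, even on finite models under (U).

*Proof:* Lemma 1(c) gives

$$L(\vartheta)\leqslant R\,L(\theta)+D(\vartheta,\theta).$$

By (5), the same holds for $\mathcal E$ under (U). Averaging over $\vartheta$ with weights $\lambda$ proves (ii). The display also proves (i) when $D(\widehat\theta,\theta)\leqslant0$.

For the other case of (i), we use

$$\rho(w)\leqslant[d(w,u)]_++(R-2)\rho(u).$$

If $|w|>|u|$, this follows from (1). Otherwise $\rho(w)\leqslant(1-\alpha)|u|\leqslant(R-2)\rho(u)$. So, if $D(\widehat\theta,\theta)>0$, then $L(\widehat\theta)\leqslant W(\widehat\theta)+(R-2)L(\theta)$. Lemma 1(a) gives $W(\theta)\leqslant2L(\theta)$, and (i) follows.

For (iii), take $\tau=\alpha$, $n$ distinct design points and $\Theta=\{1,\dots,n\}$. Let $\mu(x_i,\theta)$ be $-1$ if $i=\theta$ and $1$ otherwise. In sample $k$, let $y_k=\gamma$ and $y_i=1-\gamma$ for $i\ne k$. Every midpoint is $-1$, $0$ or $1$, so the indicators are identical in all $n$ samples.

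The rule therefore has the same output distribution in every sample, and some $k$ is chosen with probability at most $1/n$. In sample $k$, as $\gamma\downarrow0$, the summed loss tends to $\alpha$ for candidate $k$, and to $(1-\alpha)+2\alpha=R\alpha$ for every other candidate. The factor is thus at least $R-(R-1)/n$, for every $n$. Viewed as populations, these samples satisfy (U) with $\varepsilon=0$ and $\mathcal E=L$. □

For the excess loss, a rule that sees only the averaged deviance cannot attain $R$ without randomising.

**Theorem 4. A limit for deterministic rules:** Consider any deterministic rule that selects $\theta$ as a function of the law of $x$, the model and the population deviance $D$. Its factor for $\mathcal E$ under (U) is at least $R+2/(1+2\alpha)$, even on models with four members.

*Proof:* Take $\tau=\alpha$ and $a=2\alpha/(1+2\alpha)$, so that $a\leqslant1/2$ and $2\alpha a=2\alpha-a$.

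| Candidate | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | Loss |
|---|---|---|---|---|---|---|
| 1 | $1-a$ | $a$ | $0$ | $0$ | $0$ | $\alpha$ |
| 2 | $a-1$ | $-a$ | $2a$ | $0$ | $0$ | $1+\alpha-a$ |
| 3 | $a-1$ | $a$ | $2a$ | $2-4a$ | $0$ | $1+\alpha-a$ |
| 4 | $a-1$ | $-a$ | $-2a$ | $0$ | $4a$ | $1+\alpha+a$ |

Here $e_{12}=e_{14}=1$, $e_{13}=1-a$, $e_{23}=a$, $e_{24}=2a$ and $e_{34}=3a$. Up to $O(\gamma)$, equation (6) gives

$$D(1,2)=D(2,3)=D(3,4)=D(4,1)=a,\qquad D(1,3)=D(2,4)=0.$$

This matrix is invariant under cyclic relabelling of the candidates.

We first make these values exact. Let $Z$ be the antisymmetric matrix of required corrections, which are $O(\gamma)$. Whenever $Z_{ij}>0$, add a column with $2Z_{ij}$ in row $i$, $-Z_{ij}$ in row $j$, and zeros elsewhere. Then give each row a further column in which only that row is non-zero. Choose these four entries positive, and such that every row receives the same total added loss, of order $O(\gamma)$. By (1), the new columns add exactly $Z$ to $D$. The rows are now linearly independent, so there is a vector $\zeta$ at the same Euclidean distance from all four.

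Let the design consist of four copies of these columns. On copy $k$, let the fit of $\theta$ be minus row $\theta+k$, with indices modulo 4. Define population $k$ by setting $y=0$ on copy $k$, and $y=-\zeta_i+\varepsilon$ at column $i$ of the other copies, where $\varepsilon$ is uniform on $[-\tau\sigma,(1-\tau)\sigma]$. Condition (U) holds.

For large $\sigma$, on the noisy copies, $\phi_x(t)=t/\sigma$ over the relevant range. Thus $\Phi_x(u)=u^2/(2\sigma)$ and $d_{\phi_x}(u,v)=\Phi_x(u)-\Phi_x(v)$. By the choice of $\zeta$, these copies contribute zero to $D$ and $O(1/\sigma)$ to $\mathcal E$.

The four populations therefore have the same design, model and deviance, and the rule selects the same $\theta$ in all of them. In one of them, this $\theta$ corresponds to row 4 on the noiseless copy, while another candidate corresponds to row 1. Letting $\sigma\to\infty$ and then $\gamma\downarrow0$, the ratio of their excess losses tends to $(1+\alpha+a)/\alpha=R+2/(1+2\alpha)$. □

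Among these rules, Bache's factor can therefore be lowered by at most

$$\frac{2\alpha}{(1+\alpha)(1+2\alpha)}\leqslant\min\Big(\frac13,\,2\alpha\Big),$$

an amount that vanishes in the tails.

## 6. Choosing the deviance function

For two given fits, Bache's summand takes two values as a function of $y$. We now allow $m+1$ values, $m\geqslant1$. An *$(m+1)$-valued deviance* is a function $\widetilde d(y,l,h)=-\widetilde d(y,h,l)$, not identically zero, that takes at most $m+1$ values in $y$ for each pair of fits $(l,h)$. It defines $\widetilde D(\theta,\vartheta)=\mathbb E\widetilde d(y,\mu^\theta,\mu^\vartheta)$, and with it a minimax rule and a randomised minimax rule.

Put $r=(\tau/(1-\tau))^{1/(m+1)}$ and

$$c_m=\Big(\sum_{j=1}^m\tau^{\frac j{m+1}}(1-\tau)^{1-\frac j{m+1}}\Big)^{-1},\qquad t_j=\frac{\sum_{i=0}^{j-1}r^i}{\sum_{i=0}^mr^i},\quad0\leqslant j\leqslant m+1.\tag{7}$$

For $l\leqslant h$, define

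$$d_m(y,l,h)=(h-l)\sum_{j=1}^m\frac{t_j-t_{j-1}}{t_m}\big[\tau-1\{y\leqslant l+t_j(h-l)\}\big],$$

and extend it by antisymmetry. For $m=1$ and $\tau=1/2$, this is Bache's deviance.

**Theorem 5. An optimal deviance for the check loss:** With $d_m$, the randomised minimax rule has factor $1+c_m$ for $L$ on finite models, and the minimax rule has factor $1+2c_m$ on all models. With no $(m+1)$-valued deviance does either rule have a factor below $1+c_m$, even for two candidates.

*Proof:* Let $S=\sum_{i=0}^mr^i$. Since $\tau=(1-\tau)r^{m+1}$, for $0\leqslant j\leqslant m$ we have

$$S\,[\tau t_j+(1-\tau)(1-t_{j+1})]=(1-\tau)\sum_{i=j+1}^{j+m}r^i=\frac{r^j}{c_m}.$$

In other words,

$$t_{j+1}-t_j=c_m[\tau t_j+(1-\tau)(1-t_{j+1})].\tag{8}$$

Taking $j=m$ gives $1/t_m=1+c_m\tau$.

For the upper bounds, let $l<h$, put $t=(y-l)/(h-l)$, and consider

$$\Delta=d_m(y,l,h)-\rho(y-l)+\rho(y-h).$$

If $t\notin(0,1]$, then $\Delta=0$. If $t\in(t_j,t_{j+1}]$, then $\Delta=(h-l)[(1+c_m\tau)t_j-t]$. The bracket is at most $c_m\tau t$, and by (8) it is at least $-c_m(1-\tau)(1-t)$. Hence $-c_m\rho(y-h)\leqslant\Delta\leqslant c_m\rho(y-l)$. These bounds cover both orderings of the fits, and give

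$$\widetilde D(\theta,\vartheta)\leqslant(1+c_m)L(\theta)-L(\vartheta).$$

Averaging over $\vartheta$ with weights $\lambda$ proves the first claim. The display also gives $\inf_\theta\sup_\vartheta\widetilde D\leqslant c_m\inf L$. For a minimax solution, therefore,

$$L(\widehat\theta)\leqslant(1+c_m)L(\theta)+\widetilde D(\widehat\theta,\theta)\leqslant(1+c_m)L(\theta)+c_m\inf L,$$

which proves the second claim.

For the lower bound, take any $(m+1)$-valued $\widetilde d$. The function $\widetilde d(\cdot,0,1)$ agrees at two of the $m+2$ points $t_0,\dots,t_{m+1}$, say $t_i<t_j$. Take two observations with responses $(t_i,t_j)$. Let candidate 1 have fits $(0,1)$ and candidate 2 have fits $(1,0)$. Their deviance is zero, and their summed losses are

$$L(1)=\tau t_i+(1-\tau)(1-t_j),\qquad L(2)=L(1)+t_j-t_i>0.$$

By (8), $t_j-t_i\geqslant t_{i+1}-t_i\geqslant c_mL(1)$.

Repeat this pair of observations $M$ times. Add one observation at which $\widetilde d$ strictly favours candidate 2, which is possible because $\widetilde d$ is antisymmetric and not identically zero. Both rules now select candidate 2 with certainty. As $M\to\infty$, the ratio of losses has a limit, possibly infinite, of at least $1+c_m$. □

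With a single comparison, $c_1=1/\sqrt{\tau(1-\tau)}$. The cut lies at fraction $\sqrt{1-\tau}/(\sqrt\tau+\sqrt{1-\tau})$ of the way from the lower fit to the upper one. Moving it there lowers the factor from order $1/\alpha$ to the optimal order $1/\sqrt\alpha$. At $\tau=0.01$, Bache's factor is about 103. With the new cut it is at most 21.2, and about 11.05 with randomisation.

## 7. Directions for future research

Two constants are not determined here. For the deterministic rules of Theorem 4, the best excess-loss factor lies between $R+2/(1+2\alpha)$ and $R+2/(1+\alpha)$, that is, between 4 and $13/3$ at the median. For the non-randomised minimax rule with $d_m$, the best check-loss factor lies between $1+c_m$ and $1+2c_m$.

The limiting distributions of the modified estimators in non-linear models have not been derived. It would also be useful to know which deviance is best for the excess loss, since Theorem 5 concerns the check loss only.
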